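# Overlap and warm-start mixing suffice for optimal waste-free SMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Fay, Chopin and Vihola (2026) proved that waste-free SMC estimates a normalising constant to relative error $\varepsilon$, along $T$ distributions, in $O(T^3/(\gamma\varepsilon^2))$ Markov steps. They assume reversible kernels with spectral gap $\gamma$ and bounded $\chi^2$-divergences between consecutive targets. We remove both assumptions and a factor $T$. If consecutive targets overlap in total variation, a bridge estimate computed from the waste-free particles needs $O(T^2\bar\tau/\varepsilon^2)$ steps. Here $\bar\tau\le1/\gamma$ is the warm-start mixing time averaged over accuracy levels. No algorithm with the same access to the problem has a better worst-case rate. We also give sharp bounds for the usual SMC estimate under warm-start mixing. They show that standard SMC can be more expensive than waste-free SMC by a factor $T/\varepsilon$.

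## 1. Introduction

### 1.1 Background

Sequential Monte Carlo (SMC) samplers carry particles along a sequence of distributions $\pi_0,\dots,\pi_T$ by reweighting, resampling and Markov moves. Their finite-sample analysis needs two kinds of hypotheses: consecutive targets must be close, and the kernels must mix.

Le Fay, Chopin and Vihola (2026), henceforth LCV, measure closeness by the $\chi^2$-divergence. They measure mixing by the spectral gap for waste-free SMC, and by the $\beta$-mixing time for standard SMC. For many kernels, however, the best available bound concerns the mixing time from a warm start, which controls neither quantity. LCV ask whether waste-free SMC can be analysed without a spectral gap. They also leave open a factor $T$ between their upper and lower bounds. We settle both questions and show that the $\chi^2$ condition can be dropped as well.

### 1.2 Samplers and estimates

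Let $\nu$ be a probability measure on $\mathcal X$, and let $\pi_t=g_t\nu/Z_t$ for $0\le t\le T$, with $T\ge1$. Set $\pi_{-1}=\nu$ and $g_{-1}=Z_{-1}=1$. We assume $\pi_t\ll\pi_{t-1}$ and write
$$G_t=g_t/g_{t-1},\qquad H_t=G_tZ_{t-1}/Z_t=\mathrm d\pi_t/\mathrm d\pi_{t-1},$$
with $G_t=0$ where $g_{t-1}=0$. The Markov kernel $K_t$ leaves $\pi_{t-1}$ invariant, and $K_0(x,\cdot)=\nu$.

Starting from $\mu_{-1}=\nu$, iteration $t=0,\dots,T$ has three steps.

1. Draw $M$ independent points from $\mu_{t-1}$. From each, run an independent $K_t$-chain $X_t^{m,1},\dots,X_t^{m,P}$.
2. Let $\hat\pi_{t-1}$ be the empirical measure of the $M$ endpoints (*standard SMC*) or of all $MP$ states (*waste-free SMC*).
3. Set $\mu_t=G_t\hat\pi_{t-1}/\hat\pi_{t-1}(G_t)$. If the denominator vanishes, set $\mu_t=\hat\pi_{t-1}$.

At $t=0$, standard SMC simply makes $M$ draws from $\nu$. In *greedy* waste-free SMC, the length $P=P_t$ depends on $t$. The *cost* is the number of draws from $\nu$ and from the kernels.

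The usual estimate of $Z_t$ is $\hat Z_t=\prod_{s=0}^t\hat\pi_{s-1}(G_s)$. We also study a second estimate. Run steps 1 and 2 once more, with a $\pi_T$-invariant kernel $K_{T+1}$, to obtain $\hat\pi_T$. For $0\le t\le T$, let $z_t>0$ solve
$$(\hat\pi_{t-1}+\hat\pi_t)\Big(\frac{G_t}{G_t+z_t}\Big)=1, \tag{1}$$
and set $z_t=1$ if there is no solution. The *bridge estimate* is $\tilde Z_T=\prod_{t=0}^Tz_t$. Equation (1) is the acceptance ratio equation of Bennett (1976). It is monotone in $z_t$, has no tuning parameter, and does not affect the particles.

### 1.3 Summary of main results

Write $\delta=\varepsilon/T$. Let $\tau(u)$ be the time needed to come within total variation $u$ of equilibrium from a 2-warm start, and define
$$\bar\tau(a)=\int_0^1\tau(u\vee a)\,\mathrm du .$$
Our main result, Theorem 3.2, gives $\tilde Z_T$ relative error $\varepsilon$ at cost $O(\delta^{-2}\bar\tau(c\delta))$. It needs only that consecutive targets overlap. Table 1 compares it with our bounds for $\hat Z_T$ and with those of LCV.

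| Weights | Standard, $\hat Z_T$ | Waste-free, $\hat Z_T$ | Waste-free, $\tilde Z_T$ |
|---|---|---|---|
| $\chi^2\le1$ (LCV) | $\delta^{-2}\tau_\beta(\delta^2)$ | $T\delta^{-2}/\gamma$ | – |
| $H_t\le2$ | $\delta^{-2}\tau(\delta)$ | $\delta^{-2}\bar\tau(\delta)$ | $\delta^{-2}\bar\tau(\delta)$ |
| $\chi^2\le1$ | $\delta^{-2}\tau(\delta^2)$ | $\delta^{-2}\min\{\tau(\delta^2),1/\gamma\}$ | $\delta^{-2}\bar\tau(\delta)$ |
| Overlap only | unbounded | unbounded | $\delta^{-2}\bar\tau(\delta)$ |

*Table 1. Cost of relative error $\varepsilon$ with probability $3/4$. Constants are omitted, also inside the mixing times. No logarithmic factor is omitted.*

Theorem 3.4 shows that no algorithm improves on the rate $\delta^{-2}\bar\tau(0)$ in the worst case. Theorem 3.5 shows that the entries involving $\tau(\delta)$ and $\tau(\delta^2)$ are attained. Hence the differences between the columns are real (Corollary 3.6). Theorem 3.1 removes the spectral gap and the $\chi^2$ condition from LCV's bounds on expectations.

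### 1.4 Related work

SMC samplers are due to Del Moral, Doucet and Jasra (2006). The waste-free version is due to Dau and Chopin (2022), who compare the asymptotic variances of the two samplers on an example. Whiteley (2012) and Schweizer (2012) give non-asymptotic bounds under drift conditions or functional inequalities.

Marion, Mathews and Schmidler (2023, 2025) introduced the induction on warmness that we use. They treat expectations under standard SMC and state their results with warm-start mixing times. LCV restate those results with the $\beta$-mixing time, which is what the particle-wise coupling uses, and extend the induction to waste-free SMC. Golowich et al. (2026) bound the law of one SMC output under heavy tails by a truncation argument.

The order $T^2/\varepsilon^2$ is classical for products of independent sample means; see Štefankovič, Vempala and Vigoda (2009) and, for recent progress on Gibbs distributions, Guo et al. (2026). Kolmogorov (2018) proves lower bounds for exact sampling oracles. Block and Shetty (2026) study a single ratio estimated from samples of one distribution, where a total variation bound does not suffice.

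Bridge sampling was developed by Bennett (1976) and Meng and Wong (1996). Micaletto (2026) gives finite-sample bounds for one pair of distributions in terms of their overlap. Papaspiliopoulos, Stumpf-Fétizon and Weare (2026) note that SMC can supply the samples for a bridge estimate. Our contribution is the complexity analysis of this combination, in which both the chains and the iterations are dependent.

### 1.5 Organization of the paper

Section 2 gives the assumptions and the earlier bounds. Section 3 states the results, and Section 4 states the lemmas behind them. Section 5 treats two applications, and Section 6 concludes. The proofs are in Appendix A.

### 1.6 Notation and definitions

We write $\mathrm{TV}(\mu,\pi)=\sup_A|\mu(A)-\pi(A)|$. For $k\ge0$ and $u>0$, define
$$\alpha(k)=\max_t\ \sup_{\mu\le2\pi_{t-1}}\mathrm{TV}(\mu K_t^k,\pi_{t-1}),\qquad \tau(u)=\min\{k\ge1:\alpha(k)\le u\}.$$
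The supremum is over probability measures, and the maximum is over the kernels in use. Both functions are non-increasing. Up to a factor 2, $\alpha$ is the strong mixing coefficient of the stationary chains. The $\beta$-mixing time $\tau_\beta$ is defined in the same way from $\int\mathrm{TV}(K_t^k(x,\cdot),\pi_{t-1})\,\mu(\mathrm dx)$, so $\tau\le\tau_\beta$. Mixing times that appear in a hypothesis are assumed finite. We have
$$a\tau(a)\le\bar\tau(a)\le\tau(a),\qquad\bar\tau(a)\le\bar\tau(0)=1+\sum_{k\ge1}\alpha(k).\tag{2}$$

Let $\mathcal G_t$ be the $\sigma$-field generated by iterations $0,\dots,t$, and put $\Delta_t(f)=\hat\pi_{t-1}(f)-\pi_{t-1}(f)$. An estimate $Z'$ is *$\varepsilon$-accurate* if $|Z'/Z_T-1|<\varepsilon$.

## 2. Known results and assumptions

We use three conditions on the targets, each imposed for all $0\le t\le T$.

**Assumption 2.1 (overlap).** For some $\rho\in(0,1]$, $\mathrm{TV}(\pi_{t-1},\pi_t)\le1-\rho$. Equivalently, $\pi_{t-1}(H_t\wedge1)\ge\rho$.

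**Assumption 2.2.** $\chi^2(\pi_t\mid\pi_{t-1})\le1$. Equivalently, $\pi_{t-1}(H_t^2)\le2$.

**Assumption 2.3.** $H_t\le2$.

Assumption 2.3 implies Assumption 2.2, which implies Assumption 2.1 with $\rho=1/2$. Assumption 2.1 allows every moment of $H_t$ of order above one to be infinite. The next condition is used only where stated.

**Assumption 2.4 (spectral gap).** Each $K_t$ has norm at most $1-\gamma$ on the centred functions of $L^2(\pi_{t-1})$.

If $\mu\le2\pi$ then $\chi^2(\mu\mid\pi)\le1$. Assumption 2.4 therefore gives $\alpha(k)\le(1-\gamma)^k/2$, and
$$\tau(u)\le\lceil\gamma^{-1}\log(1/u)\rceil\quad(u<1),\qquad\bar\tau(0)\le1/\gamma.\tag{3}$$

We recall the results of LCV (Sections 3 and 6.1) for comparison only. All of them use Assumption 2.2.

- For reversible kernels satisfying Assumption 2.4, greedy waste-free SMC estimates bounded expectations within $\varepsilon$, with probability $1-\eta$, at cost $O(\gamma^{-1}(T+\varepsilon^{-2})\log(T/\eta))$.
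- For the same kernels, waste-free SMC makes $\hat Z_T$ $\varepsilon$-accurate with probability $3/4$ at cost $O(T^3/(\gamma\varepsilon^2))$. A lower bound $\Omega(T^2/(\gamma\varepsilon^2))$ holds for this estimate as $\varepsilon\to0$.
- Standard SMC gives the same guarantee for $\hat Z_T$ at cost $O(\delta^{-2}\tau_\beta(c\delta^2))$.

## 3. Main results

### 3.1 Moments

**Theorem 3.1.** *Suppose Assumption 2.1 holds. Let $f:\mathcal X\to[0,1]$, $\varepsilon,\eta\in(0,1)$ and $M\ge1$. Greedy waste-free SMC satisfies $\Pr(|\hat\pi_{T-1}(f)-\pi_{T-1}(f)|<\varepsilon)\ge1-\eta$ in each of the following cases.*

*(i) With $n=\tau\big(\rho^2\eta/(448MT)\big)$ and $n'=\tau(\rho\varepsilon\eta/192)$,*
$$P_t\ge\frac{6n}{\rho}\max\Big\{1,\frac3{\rho M}\log\frac{8T}\eta\Big\}\quad(t<T),\qquad P_T\ge\frac{3n'}\varepsilon\max\Big\{1,\frac2{\varepsilon M}\log\frac8\eta\Big\}.$$

*(ii) Assumption 2.4 holds, and*
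$$P_t\ge\frac8{\gamma\rho^2}\log\frac{448MT}{\rho^2\eta}\quad(t<T),\qquad P_T\ge\frac1{\gamma\varepsilon^2}\log\frac{32}{\rho\eta}.$$

Part (ii) recovers the rate of LCV from overlap alone, and removes $T$ from the condition on $P_T$.

### 3.2 Normalising constant

**Theorem 3.2.** *There is an absolute constant $c_0>0$ with the following property. Suppose Assumption 2.1 holds, and put $c=c_0\rho^5$. Let $\varepsilon\in(0,1]$, and run waste-free SMC with*
$$1\le M\le\frac1\varepsilon,\qquad MP\ge\frac{T\,\bar\tau(c\varepsilon/T)}{c^2\varepsilon^2}.$$
*Then $\tilde Z_T$ is $\varepsilon$-accurate with probability at least $3/4$. For fixed $\rho$, the cost is*
$$O\Big(\frac{T^2}{\varepsilon^2}\,\bar\tau\Big(\frac{c\varepsilon}T\Big)\Big).$$

The median of $O(\log(1/\eta))$ independent runs has confidence $1-\eta$ (Jerrum, Valiant and Vazirani, 1986). Under a spectral gap, (3) bounds the cost by $O(T^2\gamma^{-1}\varepsilon^{-2}\log(1/\eta))$.

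The usual estimate has no such guarantee. Take $\mathcal X=\{0,1\}$, $\nu(\{1\})=p$, and every $\pi_t$ uniform, so that $\rho=1/2$. For fixed $M$ and $P$, $\hat Z_T/Z_T\to1/2$ in probability as $p\to0$. With stronger conditions on the weights, however, warm-start mixing also suffices for $\hat Z_T$.

**Theorem 3.3.** *There are absolute constants $c,C>0$ such that, for $\varepsilon\in(0,1]$,*
$$\Pr\Big(\max_{t\le T}|\hat Z_t/Z_t-1|<\varepsilon\Big)\ge3/4$$
*in each of the following cases.*

*(i) Standard SMC with $M\ge CT/\varepsilon^2$ and $P>n$. Here $n=\tau(c\delta^2)$ under Assumption 2.2, or $n=\tau(c\delta)$ under Assumption 2.3.*

*(ii) Waste-free SMC with $M\le1/\varepsilon$ and $MP\ge CTn/\varepsilon^2$. Here $n=\tau(c\delta^2)$ under Assumption 2.2, or $n=\bar\tau(c\delta)$ under Assumption 2.3, or $n=1/\gamma$ under Assumptions 2.2 and 2.4.*

The last case closes LCV's factor $T$ for their own estimate under their own hypotheses.

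### 3.3 Lower bounds

Throughout this subsection, $T\ge8$ and $\varepsilon\le1/4$.

A *sampling algorithm* knows $\mathcal X$ and the functions $g_t$, but learns about $\nu$ and the kernels only through draws. Each draw comes from $\nu$ or from some $K_t(x,\cdot)$, where $t$ and $x$ may be chosen adaptively. Both SMC samplers, with either estimate, are of this form.

**Theorem 3.4.** *Let $1\le n\le2^{T/2}$ and $\eta\le1/4$. There are two problems satisfying Assumption 2.3, whose kernels are reversible with spectral gap $1/n$, with the following property. Any sampling algorithm that is $\varepsilon$-accurate with probability at least $1-\eta$ on both has worst-case cost at least*
$$\frac{nT^2}{216\,\varepsilon^2}\log\frac1\eta .$$

In this range, the minimax cost over problems with overlap $1/2$ and $\bar\tau(0)\le n$ is therefore $\Theta(nT^2\varepsilon^{-2}\log(1/\eta))$. It is attained by waste-free SMC with the bridge estimate and a median. Some upper limit on $n$ is necessary, since under Assumption 2.3 importance sampling from $\nu$ costs $O(2^T/\varepsilon^2)$.

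The next result concerns $\hat Z_T$. For $w>0$ and $n\ge1$, consider reversible kernels such that
$$\alpha(k)\le w\min\{1,2n/k\}\qquad(k\ge1).\tag{4}$$
Then $\tau(u)=1$ for $u\ge w$, and $\tau(u)\le\lceil2nw/u\rceil$ for $u<w$. In particular, $\bar\tau(a)\le1+2nw^2/a$.

**Theorem 3.5.** *Let $1\le n\le\delta2^{T/2}$. Suppose that $(M,P)$ makes $\hat Z_T$ $\varepsilon$-accurate with probability at least $3/4$ on every problem of one of the classes below. Then the cost is at least $c\,n\delta^{-2}$, for an absolute constant $c>0$.*

*(i) For either sampler: Assumption 2.2, and (4) with $w=256\delta^2$.*

*(ii) For standard SMC: Assumption 2.3, and (4) with $w=8\delta$.*

On these classes, the corresponding bounds of Theorem 3.3 are $O(n\delta^{-2})$, so they are sharp. The accuracy levels $\delta^2$ and $\delta$ are also sharp up to constants, because $\tau(w)=1$. Taking $n=\delta^{-1}$ in (ii) and $n=\delta^{-2}$ in (i) gives $\bar\tau(c\delta)=O(1)$, and hence the following separations.

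**Corollary 3.6.** *Suppose $\delta^{-3}\le2^{T/2}$.*

*(a) On a class of problems with bounded weights, $\hat Z_T$ costs $\Omega((T/\varepsilon)^3)$ with standard SMC and $O((T/\varepsilon)^2)$ with waste-free SMC.*

*(b) On a class of problems with $\chi^2\le1$, $\hat Z_T$ costs $\Omega((T/\varepsilon)^4)$ with either sampler, while $\tilde Z_T$ costs $O((T/\varepsilon)^2)$ with waste-free SMC.*

## 4. Proof scheme

### 4.1 Overview

LCV add the absolute errors of the $T+1$ factors of $\hat Z_T$. We instead split the error of each chain into a term that is centred given the starting point, and a remainder. The centred terms are orthogonal across chains and iterations, which saves a factor $T$. The remainder only has to be small in $L^1$, and warm-start mixing provides exactly this.

Both bounds are proved for stationary chains and then transferred to the particles. For $\hat Z_T$, the transfer uses unbiasedness. For $\tilde Z_T$, it uses a warmness bound that depends only on $H_t\wedge1$. The bridge equation involves only bounded functions, so the tails of the weights never enter.

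### 4.2 Decomposition of one chain

Fix $t$, and write $K=K_t$ and $\pi=\pi_{t-1}$. Norms are taken with respect to $\pi$. For $f\ge0$, let $Q_f(u)=\inf\{s\ge0:\pi(f>s)\le u\}$. The first lemma is a form of the covariance inequality of Rio (1993).

**Lemma 4.1.** *For bounded $f,g\ge0$ and $k\ge0$,*
$$|\pi[g(K^kf-\pi f)]|\le\int_0^{\alpha(k)}Q_gQ_f,\qquad\|K^kf-\pi f\|_1\le2\int_0^{\alpha(k)}Q_f .$$

For a $K$-chain $X^1,\dots,X^P$, let $\Xi$ be its empirical measure (waste-free case) or $\delta_{X^P}$ (standard case). Call $f$ *$(v,r)$-regular* if $\Xi(f)-\pi f=D+R$, where $D$ and $R$ are functions of the chain such that, under stationarity,
$$\mathbb E[D\mid X^1]=0,\qquad\mathbb ED^2\le v,\qquad\mathbb E|R|\le r .$$
For integrable $f\ge0$ and $a\in(0,1)$, put $Q_a(u)=Q_f(u\vee a)$ and
$$\ell=\int_0^aQ_f,\qquad B=\int_0^1\tau(u\vee a)Q_a(u)\,\mathrm du,\qquad V=\int_0^1\tau(u\vee a)Q_a(u)^2\,\mathrm du .$$
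The quantity $V$ is a truncated form of the integral of Doukhan, Massart and Rio (1994). The next lemma uses a truncated form of the martingale approximation of Gordin (1969).

**Lemma 4.2.**

*(i) In the waste-free case, $f$ is $(6V/P,\ 2\ell+4B/P)$-regular.*

*(ii) In the standard case with $P>\tau(a)$, $f$ is $(\pi(f^2),\ 2\ell)$-regular.*

*(iii) In the waste-free case under Assumption 2.4, if $\mathrm{Var}_\pi f\le1$, then $f$ is $(2/(\gamma P),\ 2/(\gamma P))$-regular.*

**Lemma 4.3.** *For $t$ in a finite set of iterations, let $f_t$ be $(v_t,r_t)$-regular at iteration $t$. Let $U_t\in[0,b]$ be $\mathcal G_{t-1}$-measurable, with $\mathbb E[U_t\mu_{t-1}]\le\omega\pi_{t-1}$ as measures. Then*
$$\sum_tU_t\Delta_t(f_t)=\mathsf D+\mathsf R,\qquad\mathbb E\mathsf D^2\le\frac{b\omega}M\sum_tv_t,\qquad\mathbb E|\mathsf R|\le\omega\sum_tr_t .$$

### 4.3 Warmness under overlap

The next lemma adapts the induction of Marion, Mathews and Schmidler, and of LCV. A deterministic exceptional set takes the place of their coupling.

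**Lemma 4.4.** *Suppose Assumption 2.1 holds, and put $\omega=8/\rho$. Let $n\ge1$ be an integer, and run waste-free SMC with $P_t\ge4n/\rho$ for $t\le t_*$, where $t_*\le T$. There are decreasing events $\mathbf C_t\in\mathcal G_t$, with $\mathbf C_{-1}$ the sure event, such that for $0\le t\le t_*$,*
$$\mathbb E[1_{\mathbf C_t}\mu_t]\le\omega\pi_t,\qquad\Pr(\mathbf C_{t-1}\setminus\mathbf C_t)\le2M\omega\alpha(n)+\Pr\big(\mathbf C_{t-1},\,|\Delta_t(H_t\wedge1)|\ge\rho/2\big).$$

**Lemma 4.5.** *In waste-free SMC, let $\mathbf C\in\mathcal G_{t-1}$ satisfy $\mathbb E[1_{\mathbf C}\mu_{t-1}]\le\omega\pi_{t-1}$. Let $f:\mathcal X\to[0,1]$ and $s\in(0,1]$. For any integer $k\ge1$ with $P_t\ge3k/s$,*
$$\Pr(\mathbf C,\,|\Delta_t(f)|\ge s)\le\frac{6\omega\alpha(k)}s+2\exp\Big(-\frac{2s^2MP_t}{9k}\Big).$$
*Under Assumption 2.4, for any $P_t$, the same probability is at most $2\omega e^{-\gamma P_ts^2}$.*

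### 4.4 Linearising the bridge equation

For $0\le t\le T$, define $\phi_t=H_t/(1+H_t)$ and $I_t=\pi_{t-1}(\phi_t)$, and put
$$e_t=(\Delta_t+\Delta_{t+1})(\phi_t),\qquad e_t'=(\Delta_t+\Delta_{t+1})(\phi_t(1-\phi_t)).$$
Since $\phi_t\ge(H_t\wedge1)/2$, Assumption 2.1 gives $\rho/2\le I_t\le1$.

**Lemma 4.6.** *If $|e_t|,|e_t'|\le I_t^2/4$, then (1) has a unique solution, and*
$$\Big|\log\frac{z_tZ_{t-1}}{Z_t}-\frac{e_t}{I_t}\Big|\le\frac{2(e_t^2+e_t'^2)}{I_t^3}.$$

The linear terms $e_t/I_t$ are summed with Lemma 4.3. The quadratic terms are summed in expectation.

## 5. Application to tempering and other scenarios

### 5.1 Log-concave targets with MALA kernels

Consider a strongly log-concave and log-smooth target on $\mathbb R^d$ with condition number $\kappa$. Wu, Schmidler and Chen (2022) prove that the lazy Metropolis-adjusted Langevin algorithm (MALA), with a step size chosen for accuracy $u$, satisfies $\tau(u)\le C\kappa\sqrt d\,\log^3(C\kappa d/u)$. Theorem 3.3 then gives the following.

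**Corollary 5.1.** *Suppose that $\pi_{-1},\dots,\pi_T$ are such targets, with condition numbers at most $\kappa$, and that Assumption 2.2 holds. With these MALA kernels, both samplers make $\hat Z_T$ $\varepsilon$-accurate with probability $3/4$ at cost $\tilde O(T^2\kappa\sqrt d\,\varepsilon^{-2})$, where $\tilde O$ hides logarithms.*

For the tempering path of LCV (Sections 5.1 and 6.2), $T=\tilde O(\kappa\sqrt d)$, so the cost is $\tilde O(\kappa^3d^{3/2}\varepsilon^{-2})$. LCV obtain $\tilde O(\kappa^4d^{5/2}\varepsilon^{-2})$ for waste-free SMC with random-walk kernels. For standard SMC they obtain $\tilde O(\kappa^{7/2}d^{3/2}\varepsilon^{-2})$, using an additional underdamped Langevin phase. Corollary 5.1 improves both bounds and shows that this phase is unnecessary. It is a statement about SMC: the multilevel method of Ge, Lee and Lu (2020) has a better exponent in $d$.

### 5.2 Polynomially mixing kernels

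Suppose $\alpha(k)\le k^{-p}$, which allows the spectral gap to vanish. For fixed $\rho$ and $p$, Theorem 3.2 gives cost $O(\delta^{-2})$ if $p>1$. This is the rate for exact sampling. If $p<1$, the cost is $O(\delta^{-1-1/p})$, although bounded functions may then have infinite asymptotic variance. Even if the $\beta$-mixing coefficients decay at the same rate and Assumption 2.2 holds, the earlier bound for standard SMC is $O(\delta^{-2-2/p})$.

## 6. Conclusion

### 6.1 Practical recommendations

The bounds favour waste-free SMC with the bridge estimate. It requires one extra iteration and $T+1$ scalar root searches. In return, it tolerates heavy-tailed weights and small regions where the kernels mix slowly. Up to $1/\varepsilon$ chains can run in parallel without changing the total cost. The usual estimate remains the one to use when unbiasedness is required.

### 6.2 Future work

Theorem 3.4 establishes optimality over classes defined by a bound on $\bar\tau(0)$ or on $1/\gamma$. We do not claim that $\delta^{-2}\bar\tau(\delta)$ is optimal among all algorithms for each individual mixing profile. Our results also assume a fixed sequence of targets and exactly invariant kernels. Adaptive schedules and unadjusted kernels are natural next cases.

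## Appendix A. Postponed proofs and technical results

### A.1 Covariance inequality (Lemma 4.1)

Let $A,A'$ be measurable sets, and put $\Gamma(A,A')=\pi[1_A(K^k1_{A'}-\pi(A'))]$. The probability measure $\mu=(1+1_A-\pi(A))\pi$ satisfies $\mu\le2\pi$, and $\mu K^k(A')-\pi(A')=\Gamma(A,A')$. Hence $|\Gamma|\le\alpha(k)$.

Moreover, $\Gamma$ is the covariance of two indicators with means $\pi(A)$ and $\pi(A')$. Therefore
$$|\Gamma(A,A')|\le\min\{\alpha(k),\pi(A),\pi(A')\}=\int_0^{\alpha(k)}1\{u<\pi(A)\}\,1\{u<\pi(A')\}\,\mathrm du .$$
Take $A=\{g>s\}$ and $A'=\{f>s'\}$, and integrate over $s,s'\ge0$. Since $u<\pi(f>s')$ if and only if $s'<Q_f(u)$, this proves the first inequality.

For the second, take $g=1\{K^kf>\pi f\}$. The function $K^kf-\pi f$ is centred, so its $L^1$ norm is twice the integral of its positive part. ∎

### A.2 Decomposition (Lemma 4.2)

Put $q=Q_f(a)$, $n=\tau(a)$, $\varphi=f\wedge q$ and $\bar\varphi=\varphi-\pi\varphi$. Then $Q_\varphi=Q_a$, $|\bar\varphi|\le q$ and $\pi(f-\varphi)=\ell-aq$. We assign $\Xi(f-\varphi)-\pi(f-\varphi)$ to the remainder $R$. Under stationarity, its $L^1$ norm is at most $2(\ell-aq)$. By Lemma 4.1,
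$$\|K^k\bar\varphi\|_1\le2aq\qquad(k\ge n).\tag{5}$$

*(ii)* Take $D=\varphi(X^P)-K^{P-1}\varphi(X^1)$, so that $\mathbb ED^2\le\pi(f^2)$. The only term left is $K^{P-1}\bar\varphi(X^1)$. By (5), $\mathbb E|R|\le2\ell$.

*(i)* Let $h=\sum_{k=0}^{n-1}K^k\bar\varphi$, so that $\bar\varphi=h-Kh+K^n\bar\varphi$. Then
$$\Xi(\bar\varphi)=\underbrace{\frac1P\sum_{p=2}^P\{h(X^p)-Kh(X^{p-1})\}}_{D}+\frac{h(X^1)-Kh(X^P)}P+\Xi(K^n\bar\varphi).\tag{6}$$
For every $u$, at most $\tau(u\vee a)$ indices $k\in\{0,\dots,n-1\}$ satisfy $\alpha(k)>u$. Lemma 4.1 and the monotonicity of $\alpha$ therefore give
$$\|h\|_1\le2B,\qquad|\pi[\bar\varphi(h+Kh)]|\le2V .$$
The first bound and (5) yield $\mathbb E|R|\le2(\ell-aq)+4B/P+2aq=2\ell+4B/P$.

The summands of $D$ are martingale increments. Each has second moment
$$\pi(h^2)-\pi((Kh)^2)=\pi[(\bar\varphi-K^n\bar\varphi)(h+Kh)]\le2V+2aq\cdot2nq\le6V .$$
Here we used (5), $|h+Kh|\le2nq$ and $V\ge anq^2$. Hence $\mathbb ED^2\le6V/P$.

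*(iii)* Let $\bar f=f-\pi f$ and $h=\sum_{k\ge0}K^k\bar f$. Then $h-Kh=\bar f$ and $\|h\|_2\le1/\gamma$. Identity (6) holds for $\bar f$ without its last term. The increments have second moment $\pi[\bar f(h+Kh)]\le2/\gamma$, and the boundary term has $L^1$ norm at most $2/(\gamma P)$. ∎

### A.3 Summation over chains and iterations (Lemma 4.3)

Let $\bar D_t$ and $\bar R_t$ be the averages of $D$ and $R$ over the $M$ chains of iteration $t$. Put $\mathsf D=\sum_tU_t\bar D_t$ and $\mathsf R=\sum_tU_t\bar R_t$.

Given $\mathcal G_{t-1}$, the chains are independent with initial law $\mu_{t-1}$. On $\{U_t>0\}$, this law almost surely gives no mass to any fixed $\pi_{t-1}$-null set. Thus the $U_t\bar D_t$ are martingale increments. Writing $\mathbb E_x$ for a chain started at $x$,
$$\mathbb E(U_t\bar D_t)^2=\frac1M\,\mathbb E\Big[U_t^2\int\mathbb E_x[D^2]\,\mu_{t-1}(\mathrm dx)\Big]\le\frac{b\omega v_t}M .$$
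In the same way, $\mathbb E|U_t\bar R_t|\le\omega r_t$. Summing over $t$ proves the lemma. ∎

### A.4 Warmness (Lemma 4.4)

We argue by induction on $t$. Write $\pi=\pi_{t-1}$, $K=K_t$ and $\lambda=\mathbb E[1_{\mathbf C_{t-1}}\mu_{t-1}]$. The measure $\lambda$ has mass at most one, and $\lambda\le\omega\pi$. For $t=0$, this holds because $\lambda=\nu$.

Let $F=\{\mathrm d(\lambda K^n)/\mathrm d\pi>2\}$. By Lemma 4.1,
$$\lambda K^n(F)\le\pi(F)+\omega\,\pi[(K^n1_F-\pi(F))_+]\le\tfrac12\lambda K^n(F)+\omega\alpha(n).$$
Hence $\lambda K^n(F)\le2\omega\alpha(n)$. Define
$$\mathbf C_t=\mathbf C_{t-1}\cap\{X_t^{m,n+1}\notin F\text{ for all }m\}\cap\{\hat\pi_{t-1}(H_t\wedge1)\ge\rho/2\}.$$
A union bound and Assumption 2.1 give the stated bound on $\Pr(\mathbf C_{t-1}\setminus\mathbf C_t)$.

For $p\le n$, we have $\Pr(\mathbf C_t,X_t^{m,p}\in\cdot)\le\lambda K^{p-1}\le\omega\pi$. For $p>n$, the Markov property gives
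$$\Pr(\mathbf C_t,X_t^{m,p}\in\cdot)\le(1_{F^c}\,\lambda K^n)K^{p-n-1}\le2\pi .$$
Averaging over $m$ and $p$ yields $\mathbb E[1_{\mathbf C_t}\hat\pi_{t-1}]\le(2+\omega n/P_t)\pi\le4\pi$. On $\mathbf C_t$, we have $\mu_t\le(2/\rho)H_t\hat\pi_{t-1}$. Therefore $\mathbb E[1_{\mathbf C_t}\mu_t]\le(8/\rho)H_t\pi=\omega\pi_t$. ∎

### A.5 Concentration and moments (Lemma 4.5, Theorem 3.1)

*Proof of Lemma 4.5.* Drop the index $t$, and let $\bar f=f-\pi f$. Then
$$MP\,\Delta(f)=\sum_m\sum_{p\le k}\bar f(X^{m,p})+\sum_m\sum_{p>k}K^k\bar f(X^{m,p-k})+Y,$$
where $Y=\sum_m\sum_{p>k}\{f(X^{m,p})-K^kf(X^{m,p-k})\}$.

The first sum is at most $Mk\le MPs/3$ in absolute value. By Lemma 4.1, the second, multiplied by $1_{\mathbf C}$, has $L^1$ norm at most $2MP\omega\alpha(k)$. So on $\mathbf C$ its absolute value reaches $MPs/3$ with probability at most $6\omega\alpha(k)/s$.

Split $Y=\sum_{j=1}^kY_j$ according to $p$ modulo $k$. Given $\mathcal G_{t-1}$, each $Y_j$ is a sum of at most $MP/k$ martingale increments, each confined to a predictable interval of length one. Convexity and Hoeffding's lemma give
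$$\mathbb Ee^{\theta Y}\le\frac1k\sum_j\mathbb Ee^{k\theta Y_j}\le e^{\theta^2kMP/8}.$$
Chernoff's bound at level $MPs/3$ completes the first claim.

Under Assumption 2.4, Theorem 1 of Fan, Jiang and Sun (2021) gives
$$\mathbb E\exp\Big(\theta\sum_{p=1}^P\bar f(X^p)\Big)\le e^{\theta^2P/(4\gamma)}$$
for a stationary chain and all real $\theta$. By convexity over the $M$ chains and the hypothesis on $\mathbf C$, we get $\mathbb E[1_{\mathbf C}e^{\theta P\Delta(f)}]\le\omega e^{\theta^2P/(4\gamma)}$. Take $\theta=\pm2\gamma s$. ∎

*Proof of Theorem 3.1.* In both cases take $n$ as in (i). Then $P_t\ge4n/\rho$ for $t<T$; in case (ii) this follows from (3). Apply Lemma 4.4 with $t_*=T-1$. Apply Lemma 4.5 with $s=\rho/2$ at the iterations $t<T$, and with $s=\varepsilon$ at iteration $T$.

In case (i), take $k=n$ and $k=n'$ respectively. The failure probability is at most
$$T\Big(\frac{16M}\rho+\frac{96}{\rho^2}\Big)\alpha(n)+2\sum_{t<T}e^{-\rho^2MP_t/(18n)}+\frac{48\alpha(n')}{\rho\varepsilon}+2e^{-2\varepsilon^2MP_T/(9n')}.$$
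Each of the four terms is at most $\eta/4$.

In case (ii), it is at most
$$\frac{16MT}\rho\,\alpha(n)+\frac{16}\rho\sum_{t<T}e^{-\gamma\rho^2P_t/4}+\frac{16}\rho e^{-\gamma\varepsilon^2P_T}\le\frac\eta4+\frac\eta4+\frac\eta2.\qquad∎$$

### A.6 The bridge estimate (Lemma 4.6, Theorem 3.2)

*Proof of Lemma 4.6.* Drop the index on $H,\phi,I,e,e'$. With $z_t=e^\theta Z_t/Z_{t-1}$, equation (1) reads $F(\theta)=0$, where
$$F(\theta)=(\hat\pi_{t-1}+\hat\pi_t)\Big(\frac H{H+\exp\theta}\Big)-1 .$$
Since $\pi_{t-1}+\pi_t=(1+H)\pi_{t-1}$, this measure integrates $\phi$ to $1$ and $\phi(1-\phi)$ to $I$. Hence $F(0)=e$ and $F'(0)=-(I+e')$. The second derivative of $H/(H+\exp\theta)$ is at most $1/4$ in absolute value, so $|F''|\le1/2$.

It follows that $F'\le-I/2$ on $[-I/2,I/2]$. Since $2|e|/I\le I/2$, there is a root with $|\theta|\le2|e|/I$. It is unique, because $F'(0)<0$ forces $F$ to be strictly decreasing. Taylor's formula gives $|e-(I+e')\theta|\le\theta^2/4$. Therefore
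$$\Big|\theta-\frac eI\Big|\le\frac{2|ee'|}{I^2}+\frac{e^2}{I^3}\le\frac{2(e^2+e'^2)}{I^3}.\qquad∎$$

*Proof of Theorem 3.2.* Take $c_0\le1/4$, and put $a=c\delta$, $n=\tau(a)$ and $\omega=8/\rho$. Constants implicit in $O(\cdot)$ are absolute. The hypotheses and (2) give
$$P\ge\frac{\bar\tau(a)}{c^2\delta}\ge\frac nc\ge\frac{4n}\rho,\qquad M\alpha(n)\le\frac cT .$$
So Lemma 4.4 applies with $t_*=T$.

For a function with values in $[0,1]$, we have $\ell\le a$ and $B,V\le\bar\tau(a)$. By Lemma 4.2(i), every such function is $(v,r)$-regular at every iteration, with
$$v/M\le6c^2\varepsilon\delta,\qquad r\le6c\delta.\tag{7}$$

**Step 1: one iteration.** Let $f:\mathcal X\to[0,1]$ and $0\le t\le T+1$. Lemma 4.3 with $U_t=1_{\mathbf C_{t-1}}$ writes $Y=1_{\mathbf C_{t-1}}\Delta_t(f)$ as $\mathsf D+\mathsf R$. Since $|Y|\le1$,
$$Y^2=Y\mathsf D+Y\mathsf R\le\tfrac12Y^2+\tfrac12\mathsf D^2+|\mathsf R| .$$
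Together with (7), this gives
$$\mathbb E[1_{\mathbf C_{t-1}}\Delta_t(f)^2]\le\omega(v/M+2r)\le18\omega c\delta.\tag{8}$$
Lemma 4.4 and Chebyshev's inequality now give
$$\Pr(\mathbf C_T^c)\le(T+1)\Big(\frac{2\omega c}T+\frac{72\omega c\delta}{\rho^2}\Big)=O(c/\rho^3).$$

**Step 2: the quadratic terms.** Let $\Sigma=\sum_{t=0}^T(e_t^2+e_t'^2)$. By (8), $\mathbb E[1_{\mathbf C_T}\Sigma]=O(c\varepsilon/\rho)$. Markov's inequality gives
$$\Pr(\mathbf C_T,\ \Sigma>\rho^4\varepsilon/256)=O(c/\rho^5).$$

**Step 3: the linear terms.** For $0\le t\le T+1$, put
$$f_t=\frac\rho4\Big(\frac{\phi_t}{I_t}+\frac{\phi_{t-1}}{I_{t-1}}\Big),$$
omitting the terms with index $-1$ or $T+1$. These functions are deterministic and take values in $[0,1]$. Moreover,
$$\Lambda:=\sum_{t=0}^T\frac{e_t}{I_t}=\frac4\rho\sum_{t=0}^{T+1}\Delta_t(f_t).$$
Apply Lemma 4.3 with $U_t=1_{\mathbf C_{t-1}}$. On $\mathbf C_T$, we have $\rho\Lambda/4=\mathsf D+\mathsf R$. By (7), $\mathbb E\mathsf D^2\le18\omega c^2\varepsilon^2$ and $\mathbb E|\mathsf R|\le18\omega c\varepsilon$. Hence
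$$\Pr(\mathbf C_T,\ |\Lambda|\ge\varepsilon/4)=O(c^2/\rho^3+c/\rho^2).$$

**Step 4: conclusion.** For $c_0$ small enough, the three probabilities above sum to at most $1/4$. Outside these events, $|e_t|,|e_t'|\le\rho^2/16\le I_t^2/4$ for all $t$. Lemma 4.6 then gives
$$|\log(\tilde Z_T/Z_T)|\le|\Lambda|+16\Sigma/\rho^3<\varepsilon/2 .$$
This implies $|\tilde Z_T/Z_T-1|<\varepsilon$. The cost is at most $(T+2)MP$. ∎

### A.7 The usual estimate (Theorem 3.3)

Let $W_t=\hat Z_t/Z_t$, with $W_{-1}=1$. We first recall the classical unbiasedness identity $\mathbb E[W_t\mu_t]=\pi_t$ (Del Moral, 2004; Dau and Chopin, 2022). It follows by induction. Indeed, $W_t\mu_t=W_{t-1}H_t\hat\pi_{t-1}$, and $\mathbb E[W_{t-1}\hat\pi_{t-1}]$ is an average of the measures $\pi_{t-1}K_t^{p-1}=\pi_{t-1}$.

Let $\sigma$ be the first $t$ with $|W_t-1|\ge\varepsilon$, and put $U_t=W_{t-1}1\{\sigma\ge t\}$. Then $U_t\in[0,2]$ and $\mathbb E[U_t\mu_{t-1}]\le\pi_{t-1}$. Also
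$$W_{\sigma\wedge T}-1=\sum_{t=0}^TU_t\Delta_t(H_t).$$
Suppose that every $H_t$ is $(v,r)$-regular. Lemma 4.3, the inequalities of Chebyshev and Markov at level $\varepsilon/2$, and $T+1\le2T$ give
$$\Pr(\sigma\le T)\le\frac{16Tv}{M\varepsilon^2}+\frac{4Tr}\varepsilon.\tag{9}$$

Take $c=2^{-13}$, and evaluate the quantities of Lemma 4.2 for $f=H_t$.

- Under Assumption 2.2, take $a=c\delta^2$. Then $\ell\le\sqrt{2a}=\delta/64$, $V\le2\tau(a)$ and $B\le\tau(a)$.
- Under Assumption 2.3, take $a=c\delta$. Then $\ell\le2a\le\delta/64$, $V\le4\bar\tau(a)$ and $B\le2\bar\tau(a)$.

In both cases, the part $2\ell$ of $r$ contributes at most $1/8$ to (9). For standard SMC, $v\le2$, so the other contribution is at most $32T/(M\varepsilon^2)$. For waste-free SMC, the other contributions are $O(Tn/(MP\varepsilon^2))$, because $1/(P\varepsilon)\le1/(MP\varepsilon^2)$. Under Assumptions 2.2 and 2.4, Lemma 4.2(iii) gives the same bound with $n=1/\gamma$. A large enough $C$ completes the proof. ∎

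### A.8 Lower bound for all algorithms (Theorem 3.4)

We use a two-point argument. The lazy kernels below also appear in Dau and Chopin (2022) and in LCV.

Let $\mathcal X=\{0,1,2,\dots\}$ and $g_t(x)=1\{x>t\}$. Put $j_0=\lceil T/2\rceil$ and $\zeta=6\delta\le3/16$. For $i\in\{0,1\}$, define $\nu^i$ by
$$\nu^i(x>j\mid x\ge j)=\begin{cases}1/2,&j<j_0,\\(1+i\zeta)/2,&j\ge j_0.\end{cases}$$
Then $\pi^i_{t-1}=\nu^i(\cdot\mid x\ge t)$ and $H_t\le2$. For $1\le t\le T+1$, let
$$K_t^i(x,\cdot)=(1-1/n)\delta_x+\pi^i_{t-1}/n .$$
These kernels are reversible with spectral gap $1/n$.

The two normalising constants satisfy
$$Z_T^1/Z_T^0\ge(1+\zeta)^{T/2}\ge1+3\varepsilon\ge\frac{1+\varepsilon}{1-\varepsilon}.$$
So no output is $\varepsilon$-accurate for both problems. By data processing, the Kullback–Leibler divergence between the two laws of the algorithm's draws is at least
$$(1-2\eta)\log\frac{1-\eta}\eta\ge\frac13\log\frac1\eta .$$

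Each level $j\ge j_0$ that a sample reaches contributes $-\frac12\log(1-\zeta^2)\le\zeta^2$ to the divergence. Consequently,
$$\mathrm{KL}(\pi^0_{t-1}\,\|\,\pi^1_{t-1})\le2\zeta^2\,\pi^0_{t-1}(x\ge j_0).$$
A draw from $\nu$ thus contributes at most $2\zeta^22^{-j_0}\le2\zeta^2/n$. By joint convexity, a draw from any $K_t(x,\cdot)$ also contributes at most $2\zeta^2/n$. By the chain rule, $\mathcal N$ adaptive draws have divergence at most $72\mathcal N\delta^2/n$. Comparing the two bounds proves the theorem. ∎

### A.9 Lower bounds for the usual estimate (Theorem 3.5)

The construction places part of the growth of $Z_t$ in states that the kernels rarely reach.

**Targets.** Put $b=8\delta\le\varepsilon$. Take $w=4b^2$ in case (i) and $w=b$ in case (ii), so that $w\le b$ in both. Let $\mathcal X=\{0\}\cup\{j\in\mathbb N:T/2<j\le T\}$. For $-1\le t\le T$, define masses
$$m_t(0)=1,\qquad m_t(j)=\begin{cases}b,&0<j\le t,\\w2^{-(j-t)},&j>t,\ j\ne0.\end{cases}$$
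Take $\nu\propto m_{-1}$ and $g_t=m_t/m_{-1}$.

At iteration $t$, give state $0$ *depth* zero, and give $j\ne0$ depth $(j-t+1)_+$. A state of depth $k\ge1$ has $m_{t-1}$-mass $w2^{-k}$. The weight $G_t$ equals $1$ at depth zero, $2b/w$ at depth one, and $2$ at greater depths. In particular, $1\le G_t$ and $H_t\le G_t$.

In case (ii), this gives $H_t\le2$. In case (i),
$$\chi^2(\pi_t\mid\pi_{t-1})\le\pi_{t-1}[(G_t-1)^2]\le\frac{2b^2}w+\frac w2\le1 .$$
In both cases, $\nu(x\ne0)\le w2^{-T/2}\le\varepsilon/16$, and
$$Z_T=\frac{m_T(\mathcal X)}{m_{-1}(\mathcal X)}\ge\frac{1+4\varepsilon}{1+\varepsilon/16}\ge\frac{1+\varepsilon}{1-\varepsilon}.$$
An $\varepsilon$-accurate estimate must therefore exceed $1+\varepsilon$.

**Kernels.** Fix $t\ge1$, and let $\mathcal X_k$ be the set of states of depth at most $k$. Let $\Pi_k$ redraw the state from $\pi_{t-1}(\cdot\mid\mathcal X_k)$ if it lies in $\mathcal X_k$, and leave it unchanged otherwise. Put $K_t=\mathbb E\,\Pi_\xi$, where $\xi\ge0$ is an integer variable with $\Pr(\xi\ge k)=2^{-k}/n$ for $k\ge1$.

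Each $\Pi_k$ is a conditional expectation, so $K_t$ is reversible. Moreover, $\Pi_k\Pi_l=\Pi_{k\vee l}$. If $\mu\le2\pi_{t-1}$, then $|\mu-\pi_{t-1}|\le\pi_{t-1}$, and hence $\mathrm{TV}(\mu\Pi_k,\pi_{t-1})\le\pi_{t-1}(\mathcal X_k^c)$. Conditioning on the maximum of $i$ independent copies of $\xi$ gives
$$\alpha(i)\le w\sum_{k\ge1}2^{-k}\Big(1-\frac{2^{-k}}n\Big)^i\le w\min\Big\{1,\ 2\int_0^1e^{-iy/n}\,\mathrm dy\Big\}.$$
This proves (4).

**Case (i).** A draw from $\nu$ has positive depth with probability at most $w2^{-T/2}\le w/n$. A transition from depth zero reaches positive depth with probability at most $\sum_{k\ge1}w4^{-k}/n\le w/n$. A state of depth zero keeps that depth at later iterations.

If no draw reaches positive depth, all weights equal one and $\hat Z_T=1$. With cost $\mathcal N$, the success probability is therefore at most $\mathcal Nw/n$. This forces $\mathcal N\ge3n/(1024\delta^2)$.

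**Case (ii).** Let $\Psi_t=m_T/m_{t-1}$. Then $\Psi_t\ge1$, $\Psi_t=G_t\Psi_{t+1}$ and $\Psi_{T+1}=1$. At depth zero $\Psi_t=1$, and every $j\ne0$ satisfies $m_{t-1}(j)\Psi_t(j)=b$. Hence $\pi_{t-1}(\Psi_t\mid\mathcal X_k)\le1+bk$. Since $\mathbb E\xi=1/n$,
$$K_t\Psi_t\le\Psi_t+b/n\le(1+b/n)\Psi_t .$$
Put $Y_t=\hat Z_t\mu_t(\Psi_{t+1})=\hat Z_{t-1}\hat\pi_{t-1}(\Psi_t)$, with $\hat Z_{-1}=1$. For $t\ge1$,
$$\mathbb E[Y_t\mid\mathcal G_{t-1}]\le(1+b/n)^{P-1}Y_{t-1}.$$
Let $E$ be the event that all $M$ initial draws equal $0$. On $E$ we have $Y_0=1$, and always $Y_T=\hat Z_T\ge1$.

Suppose first that $P-1\le n/64$. Then $\mathbb E[\hat Z_T\mid E]\le e^{\varepsilon/8}\le1+\varepsilon/4$. Markov's inequality for $\hat Z_T-1$ bounds the success probability by
$$\tfrac14+\Pr(E^c)\le\tfrac14+Mb2^{-T/2}.$$
This forces $M\ge2^{T/2}/(16\delta)\ge n/(16\delta^2)$.

Suppose instead that $P-1>n/64$, so that $P\ge2$. The two problems of Theorem 3.4 with $n=1$ belong to the class. Their kernels sample exactly, so on them $\hat Z_T$ has the same law as with $P=2$. That run costs $M(T+1)$, and Theorem 3.4 gives $M(T+1)\ge1/(216\delta^2)$. The actual cost is at least $TM(P-1)\ge c\,n\delta^{-2}$. ∎
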